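# Compounding Nested Moves: An Exponentially Larger Polynomially Searchable Neighborhood for the Symmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

A very large scale neighborhood is useful when its best member can be found without listing all of its members. Ergun, Orlin and Steele-Feldman obtained such neighborhoods, of size $2^{\Theta(n)}$, by compounding moves on disjoint parts of a tour on $n$ cities. To our knowledge, the largest polynomially searchable neighborhoods known for the traveling salesman problem have $(n/2)!\,e^{O(\sqrt n)}$ tours. For symmetric distances we compound nested moves and obtain more than $1.0868^n\,(n/2)!$ tours for large $n$. The best of them is found in $O(n^3)$ time, and in $n^{2+o(1)}$ time if the distances are polynomially bounded integers. For such integer distances we also reduce the search time of the weakly independent moves neighborhood from $O(n^3)$ to $O(n^{2.9995})$. Finally, we consider vehicle routing with capacity and distance constraints, with independent moves and the routes listed one after another. Here we replace a heuristic search by an exact one that takes $O(n^2L\log n)$ time, where $L$ is the largest number of cities on a route.

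(Very large scale neighborhood search; Traveling salesman problem; Vehicle routing problem)

## 1 Introduction

This paper concerns the size and the search time of very large scale neighborhoods for the traveling salesman problem (TSP) and the vehicle routing problem (VRP). A TSP *neighborhood* assigns to each tour $T$ a set of tours that contains $T$ and does not depend on the distances. To *search* it is to find a shortest tour in this set. Surveys are given in [1], [7] and [11].

Ergun, Orlin and Steele-Feldman [8], building on Potts and van de Velde [12] and Congram et al. [6], compound 2-opt, swap and insertion moves that act on disjoint intervals of a tour. Their Theorems 3 and 5 identify the compounded moves with paths in an improvement graph. For one type of move, *independent* moves give about $1.755^n$ neighbors, searched in $O(n^2)$ time. *Weakly independent* moves give $\Theta(2^n)$ neighbors, searched in $O(n^3)$ time. For the VRP their search is a heuristic.

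Larger neighborhoods are known. Sarvanov and Doroshko [14] reinsert every second city by solving an assignment problem, which gives $(n/2)!$ tours. Punnen [13] lets some edges receive no city. Gutin [9] showed that, for even $n$, this yields

$$\Theta\big(e^{\sqrt{n/2}}\,n^{-1/4}\,(n/2)!\big) \tag{1}$$

tours in $O(n^3)$ time. Gutin and Glover [10] give a further extension of Punnen's construction. The question of how large a polynomially searchable neighborhood can be is discussed in [7] and [11]. We know of no earlier size bound that exceeds (1) by more than a polynomial factor.

Our main result, Theorem 8, exceeds (1) by an exponential factor for the symmetric TSP. With $(n/2)!$ standing for $\Gamma(n/2+1)$, the new size is

$$\Theta\big(\gamma^{n/2}\,e^{\sqrt{\gamma n/2}}\,n^{-1/4}\,(n/2)!\big),\qquad \gamma=\frac{2}{1+\ln 2}=1.1812\ldots \tag{2}$$

The search still takes $O(n^3)$ time, and the neighborhood can be made to contain those of [8]. For polynomially bounded integer distances, the version containing all independent moves is searched in $n^{2+o(1)}$ time. The version containing all weakly independent moves is then searched in $O(n^{2.9995})$ time. The exponents come from the algorithms of [5] and [3], which we use as subroutines.

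In Section 3 we show that the VRP neighborhood of independent moves in the single tour order of [8] can be searched exactly in polynomial time, with both side constraints present.

## 2 Compounded Neighborhoods for the Traveling Salesman Problem

Throughout this section the distances $d(i,j)$ are symmetric and $d(i,i)=0$. A tour and its reversal count as one tour. We write $d(T)$ for the length of a cycle $T$. For real distances, time means the number of arithmetic operations and comparisons. We call distances *polynomially bounded* if they are integers of absolute value $n^{O(1)}$.

We first construct the new neighborhood and its improvement graph. We then speed up the search over weakly independent moves, and finally count the neighbors.

Selecting insertions by an assignment problem is the idea of [13] and [14]. What we add is that a pair of cities may be inserted in either direction, and that the edge inside the pair may receive a later insertion. This edge is present wherever and however the pair was inserted. The costs of the moves therefore still add up, although the moves are no longer independent.

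### 2.1 Compounded Nested Insertion Neighborhood for the TSP

Let $r,s,t$ be integers with

$$r\ge 3,\qquad 0\le s\le r,\qquad t\ge 0,\qquad r+s+2t=n.$$

A *frame* with these parameters divides the cities into a cycle $H$ on $r$ cities, a sequence of *pairs* $P_i=\{u_i,v_i\}$ for $i=1,\dots,t$, and $s$ *singles*.

The pairs and the singles are the *items*. Pair $P_i$ has *level* $i$, and every single has level $t+1$. The *slots* are the $r$ edges of $H$, which have level $0$, and the $t$ edges $u_iv_i$, where $u_iv_i$ has level $i$.

An item may be inserted into any slot $ab$ of lower level, by one of the following moves.

- For a single $x$, the edge $ab$ is replaced by the path $a,x,b$. The cost of the move is
$$d(a,x)+d(x,b)-d(a,b).$$
- For a pair $\{u,v\}$ there are two moves. The first replaces $ab$ by the path $a,u,v,b$, at cost
$$d(a,u)+d(u,v)+d(v,b)-d(a,b).$$
The second is the same with $u$ and $v$ interchanged.

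A set $S$ of moves is *nested* if each item occurs in exactly one of its moves and each slot in at most one. Let $c(S)$ be the sum of the costs of these moves. We carry them out on $H$ in the order $P_1,\dots,P_t$, followed by the singles in a fixed order.

**Proposition 1** *The moves of a nested set $S$ can be carried out in this order. They produce a tour $T(S)$ of length $d(H)+c(S)$.*

**Proof** The slots of level $0$ are present at the start. The slot $u_iv_i$ enters the cycle when $P_i$ is inserted, whichever move is used. A slot leaves the cycle only through a move that uses it, and $S$ has at most one such move. Hence each move finds its slot in the current cycle.

Each move gives a cycle that also contains the new item. By symmetry of $d$, it changes the length by its stated cost, regardless of the direction in which the cycle passes through the slot. At the end all cities are on the cycle. •

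**Proposition 2** *Different nested sets produce different tours.*

**Proof** Remove the items from $T(S)$ in the reverse of the order of insertion, each time joining the two cities adjacent to the removed item. This order does not depend on $S$, and the process recovers all intermediate cycles.

When an item is removed, the two cities adjacent to it are the ends of its slot. They identify the slot, since $r\ge3$ and so no two slots have the same ends. For a pair $P_i$, the end adjacent to $u_i$ identifies which of the two moves was used. Thus $T(S)$ determines $S$. •

Given a tour $T$ and parameters $r,s,t$, take any frame and any nested set $S_0$, and rename the cities of the frame so that $T(S_0)=T$. The *compounded nested insertion (CNI) neighborhood* of $T$ consists of the tours $T(S)$ for all nested sets $S$ of this frame. For $t=0$ it is Punnen's neighborhood.

For example, let $H=(1,2,3,1)$, $P_1=\{4,5\}$ and $P_2=\{6,7\}$, and let $8$ be the only single. The moves that create the paths $1,4,5,2$ and $4,7,6,5$ and $7,8,6$ produce the tour $(1,4,7,8,6,5,2,3,1)$. Changing only the direction of the first move produces $(1,5,6,8,7,4,2,3,1)$. Thus changing the direction of a pair is a 2-opt move that reverses everything nested inside it.

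The *improvement graph* of a frame is a bipartite multigraph with one node for each item and one for each slot. Each move is an edge between its item and its slot, and carries the cost of the move.

We use two results on network flows. The assignment problem on $O(n)$ nodes can be solved in $O(n^3)$ time [2]. A minimum cost flow in a network with $M$ arcs and polynomially bounded integral demands, costs and capacities can be found deterministically in $M^{1+o(1)}$ time [5].

**Theorem 3** *The matchings of the improvement graph that cover all items correspond one to one to the tours of the CNI neighborhood. The length of a tour is $d(H)$ plus the cost of its matching. The neighborhood can be searched in $O(n^3)$ time, and in $n^{2+o(1)}$ time for polynomially bounded distances.*

**Proof** The matchings that cover all items are exactly the nested sets, so Propositions 1 and 2 give the correspondence. The graph has $O(n)$ nodes and $O(n^2)$ edges, and each cost is computed in constant time. Finding a cheapest matching that covers all items is an assignment problem, and also a minimum cost flow problem with unit capacities. The two cited bounds apply. •

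### 2.2 Compounded Weakly Independent Moves Neighborhoods

Let $T=(1,2,\dots,n,1)$. A *compounded weakly independent (CWI)* move of [8] can be described as a division of $2,\dots,n$ into consecutive *blocks* $[j,l]$. A block with one city is left as it is. Every other block is rearranged by one of the following moves.

| Move | Rearranged block |
|---|---|
| 2-opt | $l,\ l-1,\dots,\ j$ |
| swap | $l,\ j+1,\dots,\ l-1,\ j$ |
| insertion | $j+1,\dots,\ l,\ j$ |
| reverse-insertion | $l,\ j,\dots,\ l-1$ |

Any subset of these four types may be permitted. The *compounded independent (CI)* neighborhood is the part in which no two blocks with more than one city are adjacent. It can be searched in $O(n^2)$ time [8, Sections 2.1 and 2.2].

For weakly independent 2-opt and swap moves, the authors of [8] give an $O(n^3)$ search and remark that they found nothing faster. We reduce the search to *min-plus products*, defined by $(X\star Y)_{ij}=\min_k(X_{ik}+Y_{kj})$. Speeding up a dynamic program by recursively grouping its steps into matrix products goes back to Valiant [16]. Alman and Vassilevska Williams [3, Theorem 2] compute the min-plus product of two $\mu\times\mu$ matrices with integer entries of absolute value $\mu^{O(1)}$ deterministically in $O(\mu^{2.9995})$ time.

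**Theorem 4** *Let $0<\varepsilon<1$, and suppose that min-plus products of order $\mu$ with integer entries of absolute value $\mu^{O(1)}$ take $O(\mu^{3-\varepsilon})$ time. Then, for polynomially bounded distances, the CWI neighborhood can be searched in $O(n^{3-\varepsilon})$ time. In particular, it can be searched in $O(n^{2.9995})$ time.*

**Proof** Consider the paths that start at city 1 and then traverse the rearranged blocks of some division of $2,\dots,l$. Here a block with one city also counts as a rearranged block. Let $A(x,l)$ be the least length of such a path ending at city $x$, or $\infty$ if there is none. Thus $A(1,1)=0$. Put

$$B(l,y)=\min_{x\le l}\ \big(A(x,l)+d(x,y)\big). \tag{3}$$

The best neighbor has length $B(n,1)$. For $l\ge2$,

$$A(x,l)=\min\ \big(B(j-1,y)+w\big), \tag{4}$$

where the minimum is over the rearranged blocks $[j,l]$ with last city $x$, and $y$ and $w$ are the first city and the length of the block. There are $O(n)$ rearranged blocks for each $j$. Each length $w$ is computed in constant time from prefix sums along $T$.

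A rearranged block $[j,l]$ has last city $x\ge j$. So the whole row $A(x,\cdot)$ depends only on rows $1,\dots,x-1$ of $B$. This allows the following order of evaluation.

Start with $A(1,1)=0$ and all other entries infinite. To *update* an entry with a value is to keep the smaller of the two. For an interval $J$ of $[1,n]$, define Solve$(J)$ as follows.

- Suppose $J=\{p\}$. If $p\ge2$, use every rearranged block $[p,l]$ to update $A$ as in (4). Then update $B(p,y)$ with $A(p,p)+d(p,y)$ for all $y$.
- Otherwise split $J$ into a lower half $J_1$ and an upper half $J_2$. Call Solve$(J_1)$. For all $l\in J_2$ and all $y$, update $B(l,y)$ with $\min_{x\in J_1}(A(x,l)+d(x,y))$. Call Solve$(J_2)$.

We run Solve$([1,n])$ and show by induction on $p$ that row $p$ of both $A$ and $B$ is correct after the call on $\{p\}$. Every block with last city $p$ starts at some $j\le p$. It has been used in the call on $\{j\}$, when row $j-1$ of $B$ was correct. Hence row $p$ of $A$ is correct.

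For each $x<p$, exactly one call has $x\in J_1$ and $p\in J_2$. Its update comes after the call on $\{x\}$ and before the call on $\{p\}$. The term $x=p$ is supplied by the call on $\{p\}$. So every term of (3) is included with its correct value, and row $p$ of $B$ is correct.

The calls on single indices take $O(n^2)$ time in all. At a depth of the recursion where intervals have size $\Theta(\mu)$, there are $O(n/\mu)$ calls. Each needs $O(n/\mu)$ min-plus products of order $\mu$.

If $\mu\le n^{1-\varepsilon}$, we multiply directly, at a cost of $O(n^2\mu)$ for that depth. Otherwise all finite entries have absolute value $\mu^{O(1)}$, and $\infty$ can be represented by a sufficiently large integer of this order. The depth then costs $O(n^2\mu^{1-\varepsilon})$. Both bounds form geometric series over the depths, with sum $O(n^{3-\varepsilon})$. The best tour is recovered from (3) and (4) in $O(n^2)$ time. •

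There is also a reduction in the opposite direction. It is modeled on that of de Berg et al. [4] for 3-opt moves.

**Proposition 5** *Deciding whether a weighted complete tripartite graph with $\nu$ nodes per part has a triangle of negative weight reduces, in $O(\nu^2)$ time, to one search of the CWI 2-opt neighborhood on $9\nu+1$ cities.*

**Proof** Let the parts be $X,Y,Z$, with weights $w$ of absolute value at most $W$. The tour $T$ starts at city 1. It then has three consecutive cities $v,v',v''$ for each node $v$, taking the parts in the order $X,Y,Z$. The edges of $T$ have length $0$. For $x\in X$, $y\in Y$ and $z\in Z$, the *special* edges have lengths

$$d(x,y)=w(x,y),\qquad d(x',z)=w(x,z),\qquad d(y',z')=w(y,z).$$

All other edges have length $nW+1$, so a tour using one of them has positive length.

Consider a neighbor other than $T$ that uses none of these long edges. Take a maximal run of $q\ge1$ adjacent reversed blocks. It deletes edges $a_0b_0,\dots,a_qb_q$, listed along $T$, where $b_i$ follows $a_i$. It adds the edges

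$$a_0a_1,\qquad b_ia_{i+2}\quad(0\le i\le q-2),\qquad b_{q-1}b_q.$$

Each block has at least two cities, and none is $[2,n]$, whose reversal gives $T$. So no added edge is in $T$, and all are special. It follows that every deleted edge has the form $vv'$.

The edge $a_0a_1$ now forces $a_0\in X$ and $a_1\in Y$. If $q=1$, then $b_0b_1$ is not special. If $q\ge3$, then $b_1a_3$ is not special. Hence $q=2$ and $a_2\in Z$. Every run thus extends from $X$ to $Z$, so there is only one run, and the length of the neighbor is the weight of the triangle $a_0a_1a_2$.

Every triangle arises in this way. Therefore $T$ has an improving neighbor exactly when there is a negative triangle. •

Negative triangle detection and the min-plus product are equivalent under subcubic reductions [17]. In this sense, a result such as that of [3] is necessary for Theorem 4.

### 2.3 Size of the Neighborhood

**Theorem 6** *The CNI neighborhood with parameters $r,s,t$ has exactly*

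$$(2r)^t\,\frac{r!}{(r-s)!} \tag{5}$$

*tours. The maximum of (5) over all parameters with $r+s+2t=n$ has the order given in (2).*

**Proof** By Proposition 2 it suffices to count nested sets. We choose the moves in order of level. There are $r+i-1$ slots of level below $i$, and the pairs $P_1,\dots,P_{i-1}$ have used $i-1$ of them. So $P_i$ has $r$ possible slots and $2r$ possible moves. After the last pair, $r$ slots are free, and the singles take $s$ distinct ones. This proves (5).

Put $k=r-s$ and $h=r+t$. Then $h=(n+k)/2$, and (5) equals $(2r)^{h-r}r!/k!$. Let $\rho=r/h$. Stirling's formula gives, uniformly for $1\le r\le h$,

$$\frac{(2r)^{h-r}\,r!}{h!}=\Theta\big(\sqrt\rho\;e^{h\varphi(\rho)}\big),\qquad \varphi(\rho)=\ln\rho+(1-\rho)(1+\ln2).$$

The function $\varphi$ is concave. Its maximum is at $\rho^*=1/(1+\ln2)$, and $\varphi(\rho^*)=\ln\gamma$. Hence (5) is $O(w_k)$, where

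$$w_k=\frac{\gamma^h\,h!}{k!}.$$

For $r=\lceil\rho^*h\rceil$ we have $h\varphi(\rho)=h\ln\gamma+O(1)$, so (5) is $\Theta(w_k)$.

It remains to choose $k$, which has the parity of $n$. The ratio

$$\frac{w_{k+2}}{w_k}=\frac{\gamma\,(n+k+2)}{2(k+1)(k+2)}$$

decreases with $k$. So $w_k$ is largest at some $k=y+O(1)$, where $y=\sqrt{\gamma n/2}$. For any such $k$ we have $k^2=O(n)$, and Stirling's formula gives

$$h!=\Theta\big((n/2)!\,(n/2)^{k/2}\big),\qquad \frac{y^k}{k!}=\Theta\big(e^y y^{-1/2}\big).$$

Therefore

$$w_k=\Theta\Big(\gamma^{n/2}(n/2)!\,\frac{y^k}{k!}\Big)=\Theta\big(\gamma^{n/2}(n/2)!\,e^{y}\,n^{-1/4}\big).$$

For large $n$, the values $r=\lceil\rho^*h\rceil$, $s=r-k$ and $t=h-r$ are admissible parameters, since $k=O(\sqrt n)$. So this order is attained. •

With these parameters about 41% of the cities belong to pairs. The gain already shows for small $n$. The frame on eight cities in Section 2.1 has 108 tours, whereas the best frame without pairs has 60.

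One could allow longer paths as items, with all of their edges as slots. This gives no larger neighborhood.

**Proposition 7** *Divide the cities into a cycle on at least three cities and a fixed sequence of paths, where a path may be a single city. Insert the paths in sequence, each in either direction, into a still unused edge of the original cycle or of an earlier path. The number of tours so obtained is at most the maximum of (5).*

**Proof** Suppose $s$ paths are single cities and $t$ paths are longer. The single cities create no slots, so moving them to the end of the sequence keeps every set of insertions legal.

Inserting a path with $p\ge2$ cities changes the number of free slots by $p-2\ge0$. After the $t$ longer paths, this number is $r=n-s-2t\ge3$. So each longer path has at most $2r$ choices. The single cities then have $r!/(r-s)!$ joint choices if $s\le r$, and none otherwise. •

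We can now state the main result.

**Theorem 8** *For the symmetric TSP, every tour $T$ has neighborhoods $N_1(T)\subseteq N_2(T)$, each of size*

$$\Theta\big(\gamma^{n/2}\,e^{\sqrt{\gamma n/2}}\,n^{-1/4}\,(n/2)!\big),\qquad\gamma=\frac2{1+\ln 2},$$

*with the following properties.*

1. *$N_1(T)$ contains the CI neighborhood of $T$, and $N_2(T)$ contains its CWI neighborhood.*
2. *For real distances, both can be searched in $O(n^3)$ time.*
3. *For polynomially bounded distances, $N_1(T)$ can be searched in $n^{2+o(1)}$ time and $N_2(T)$ in $O(n^{2.9995})$ time.*

*For large $n$, each has more than $1.0868^n\,(n/2)!$ tours.*

**Proof** Take the CNI neighborhood with the parameters chosen in the proof of Theorem 6. Let $N_1(T)$ be its union with the CI neighborhood, and $N_2(T)$ its union with the CWI neighborhood. Each union adds only $2^{O(n)}$ tours, so the size follows from Theorem 6.

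To search a union, search its two parts and keep the shorter tour. The CI part takes $O(n^2)$ time. The CWI part takes $O(n^3)$ time by direct evaluation of (3) and (4). Theorems 3 and 4 give the remaining bounds. The last statement holds because $\sqrt\gamma>1.0868$. •

## 3 The Vehicle Routing Problem

There are $n\ge2$ cities, a depot $0$ and $m\le n$ vehicles. City $i$ has demand $q_i$ and distance penalty $b_i$. A *routing* $T=(T_1,\dots,T_m)$ consists of routes through the depot that together visit each city once. The *load* of a route is its total demand. Its *length* is its travel distance plus the penalties of its cities. A routing is *feasible* if each $T_k$ has load at most $C_k$ and length at most $D_k$. The objective is the total travel distance.

Theorem 8 of [8] finds a feasible compounded move in $O(n^2)$ time, but not necessarily a best one. Its procedure keeps one path per node and requires every initial part of that path to be feasible. It cannot, for example, overload a route with one move and relieve it with the next.

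The journal version of [8] reports that exact search is NP-hard for routing problems with side constraints in general. We show that the single tour order is a tractable case. The reason is that each route meets the others through at most one entering and one leaving move, much as in the cyclic transfers of Thompson and Psaraftis [15].

### 3.1 Entries and Exits of a Route

Let $T$ be feasible. In the *single tour order* we write the line

$$0_1,\ \text{cities of }T_1,\ 0_2,\ \text{cities of }T_2,\ \dots,\ 0_m,\ \text{cities of }T_m,\ 0_{m+1},$$

where each $0_k$ is a copy of the depot. Let $pred$ and $suc$ denote predecessor and successor on this line.

For cities $i$ before $j$, a move swaps $i$ and $j$, places $i$ directly after $j$, or places $j$ directly before $i$. Its *span* is the part of the line from $pred(i)$ to $suc(j)$. Its cost $c$ is the change in travel distance. Moves are *independent* if their spans share no edge, which is the definition in [8]. A move deletes only edges of its span, so the effects of independent moves on costs, loads and lengths add up.

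The *ST neighborhood* consists of the feasible routings obtained from $T$ by a set of independent moves. Swaps of segments of bounded length may also be included. We use only that each span carries $O(1)$ moves, and that each move alters only the routes of $i$ and $j$ and is evaluated in constant time.

A move is *internal* if $i$ and $j$ are on the same route, and *crossing* otherwise.

- An *entry* of $T_k$ is a crossing move with $j$ on $T_k$. It is located at $suc(j)$. We add a null entry, located at $0_k$.
- An *exit* of $T_k$ is a crossing move with $i$ on $T_k$. It is located at $pred(i)$. We add a null exit, located at $0_{k+1}$.

For an entry or exit $e$ of $T_k$, let $p_k(e)$ be its location. Let $\lambda_k(e)$ and $\delta_k(e)$ be the changes it makes to the load and the length of $T_k$. Null entries and exits have cost zero and change nothing.

For locations $x\le y$ between $0_k$ and $0_{k+1}$, let $I_k(x,y)$ be the least cost of an independent set of internal moves whose spans lie between $x$ and $y$.

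**Proposition 9** *Let $S$ be an independent set of moves, and consider a route $T_k$. If a move of $S$ joins an earlier route to a later one, then $T_k$ is unchanged. Otherwise $S$ alters $T_k$ by one entry $e$ and one exit $f$, each possibly null, with $p_k(e)\le p_k(f)$, and by internal moves between these locations. If $S$ gives a feasible routing, then so does the set obtained by replacing these internal moves with a set attaining $I_k(p_k(e),p_k(f))$.*

**Proof** In the first case, the span of the move contains all edges from $0_k$ to $0_{k+1}$. So no other move touches $T_k$.

In the second case, the span of a non-null entry contains a nonempty initial part of these edges. The span of a non-null exit contains a nonempty final part. By independence there is at most one of each, the entry comes first, and all internal moves lie between them.

Internal moves on $T_k$ change no load and no other route. They change the length of $T_k$ by exactly their cost. A cheapest set of them therefore preserves feasibility. •

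### 3.2 The Exact Search Algorithm

For a non-null exit $f$ of $T_k$, let $V(f)$ be the least cost of an independent set whose last move is $f$ and after which routes $1,\dots,k$ are feasible. For the null exit of $T_k$, let $V$ be the least cost of an independent set that involves only routes $1,\dots,k$ and leaves them feasible. A minimum over an empty set is $\infty$.

Every non-null entry is an exit of an earlier route, and so has a value $V$. The null entry of $T_k$ receives the value of the null exit of $T_{k-1}$, or $0$ if $k=1$. Let $\bar C_k$ and $\bar D_k$ be the unused capacity and the unused length of $T_k$.

**Theorem 10** *Let $T$ be a feasible routing with at most $L$ cities on each route. For arbitrary demands, capacities and distance limits, a best routing in the ST neighborhood of $T$ can be found in $O(n^2L\log n)$ time.*

**Proof** We claim that every exit $f$ of $T_k$ satisfies

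$$V(f)=c(f)+\min_e\ \big(V(e)+I_k(p_k(e),p_k(f))\big), \tag{6}$$

where $e$ ranges over the entries of $T_k$ with $p_k(e)\le p_k(f)$ and

$$\lambda_k(e)+\lambda_k(f)\le\bar C_k,\qquad \delta_k(e)+I_k(p_k(e),p_k(f))+\delta_k(f)\le\bar D_k. \tag{7}$$

Take a set attaining $V(f)$. None of its moves passes over $T_k$, so by Proposition 9 it has an entry $e$ of $T_k$. Its internal moves on $T_k$ cost at least $I_k(p_k(e),p_k(f))$. Since $T_k$ is feasible after the moves, (7) holds. Removing $f$ and these internal moves leaves a set that is admissible in the definition of $V(e)$. So $V(f)$ is at least the right side of (6).

Conversely, let $e$ be an entry allowed in (6), and take a set attaining $V(e)$. Add a cheapest set of internal moves between the two locations, and add $f$. The resulting set is independent. The routes covered by the definition of $V(e)$ are not altered further. Any remaining routes before $T_k$ are passed over by $e$, and are feasible because $T$ is. Route $T_k$ is feasible by (7). This proves (6).

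We evaluate (6) for $k=1,\dots,m$. The value of the null exit of $T_m$ is the optimum, and the moves are recovered from the minimizers.

Let $T_k$ have $L_k$ cities. The values $I_k$ are shortest path lengths in an acyclic graph on its $L_k+2$ locations. This graph has an arc across the span of each internal move, and an arc of cost zero between consecutive locations. All values $I_k$ are found in $O((L_k+2)^3)$ time.

Now fix locations $x\le y$. There are $O(n)$ entries at $x$ and $O(n)$ exits at $y$. Sort the entries by $\lambda_k(e)$, and scan the exits in increasing order of $\bar C_k-\lambda_k(f)$. Insert each entry into a balanced search tree as soon as it satisfies the first inequality of (7). The tree is keyed by $\delta_k(e)$ and stores the least value of $V$ in each subtree.

The best entry at $x$ for $f$ is then found by one query over the keys that are at most $\bar D_k-I_k(x,y)-\delta_k(f)$. Each pair of locations thus takes $O(n\log n)$ time. Since

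$$\sum_k(L_k+2)^2\le(L+2)(n+2m)=O(nL),$$

the total time, including the computation of all $I_k$, is $O(n^2L\log n)$. •

If the number of cities per route is bounded, the exact search takes only a logarithmic factor more time than the heuristic of [8].

## 4 Summary

For the symmetric TSP, compounding nested insertions gives a polynomially searchable neighborhood that is exponentially larger than the assignment neighborhoods of [9], [13] and [14]. Its size is the best possible among the path insertion schemes of Proposition 7. The construction relies on symmetric distances. Its size is still $n^{(1/2+o(1))n}$, so it does not reach the size $\lfloor\alpha n\rfloor!$ with $\alpha>1/2$ asked about in [7].

We have also improved two of the search algorithms of [8]. Weakly independent moves for the symmetric TSP can be searched in truly subcubic time for polynomially bounded distances. Independent moves for the VRP in the single tour order can be searched exactly under capacity and distance constraints. The latter result does not cover the position order or weakly independent moves. All results are worst-case bounds, and we have made no computational study.

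## References

[1] R.K. Ahuja, Ö. Ergun, J.B. Orlin, and A.P. Punnen, A survey of very large-scale neighborhood search techniques, *Discrete Applied Mathematics* 123 (2002) 75-102.

[2] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, *Network Flows*, (Prentice-Hall, NJ, 1993).

[3] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[4] M. de Berg, K. Buchin, B.M.P. Jansen, and G. Woeginger, Fine-grained complexity analysis of two classic TSP variants, arXiv:1607.02725, 2016.

[5] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023.

[6] R.K. Congram, C.N. Potts, and S.L. van de Velde, An iterated dynasearch algorithm for the single machine total weighted tardiness scheduling problem, *INFORMS Journal on Computing* 14 (2002) 52-67.

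[7] V.G. Deineko and G.J. Woeginger, A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem, *Mathematical Programming* 87 (2000) 519-542.

[8] Ö. Ergun, J.B. Orlin, and A. Steele-Feldman, Creating very large scale neighborhoods out of smaller ones by compounding moves: A study on the vehicle routing problem, working paper. Journal version in *Journal of Heuristics* 12 (2006) 115-140. Section and theorem numbers refer to the working paper.

[9] G. Gutin, Exponential neighbourhood local search for the traveling salesman problem, *Computers & Operations Research* 26 (1999) 313-320.

[10] G. Gutin and F. Glover, Further extension of the TSP assign neighborhood, *Journal of Heuristics* 11 (2005) 501-505.

[11] G. Gutin, A. Yeo, and A. Zverovitch, Exponential neighborhoods and domination analysis for the TSP. G. Gutin and A.P. Punnen, eds., *The Traveling Salesman Problem and Its Variations*, (Kluwer, 2002).

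[12] C.N. Potts and S.L. van de Velde, Dynasearch - Iterative local improvement by dynamic programming: Part I, The traveling salesman problem, Technical Report, University of Twente, 1995.

[13] A.P. Punnen, The traveling salesman problem: New polynomial approximation algorithms and domination analysis, *Journal of Information and Optimization Sciences* 22 (2001) 191-206.

[14] V.I. Sarvanov and N.N. Doroshko, Approximate solution of the traveling salesman problem by a local algorithm with scanning neighborhoods of factorial cardinality in cubic time (in Russian), *Software: Algorithms and Programs* 31, (Minsk, 1981) 11-13.

[15] P.M. Thompson and H.N. Psaraftis, Cyclic transfer algorithms for multivehicle routing and scheduling problems, *Operations Research* 41 (1993) 935-946.

[16] L.G. Valiant, General context-free recognition in less than cubic time, *Journal of Computer and System Sciences* 10 (1975) 308-315.

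[17] V. Vassilevska Williams and R.R. Williams, Subcubic equivalences between path, matrix, and triangle problems, *Journal of the ACM* 65 (2018), Article 27.
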